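# A Theory of Least Squares Training Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case last-iterate rate of shuffled least squares training, with no dependence on the dimension, the number of tasks, or the conditioning. The setting covers the Kaczmarz method, continual linear regression, and SGD at any constant step size up to the greedy one. For $k$ jointly realizable tasks drawn without replacement, expected forgetting and average loss are $\Theta(1/k)$ in the worst case. The best dimension-free bound we know of for this ordering is $O(1/\sqrt k)$. The same rate for the average loss holds at every step of multi-epoch random reshuffling. Both results follow from an instance-wise theorem: on any exchangeable data, noisy or not, the learning curve is monotone up to a universal constant. The proof deletes three blocks from the run and charges their joint effect to the cumulative dissipation. Deleting arbitrary subsets also gives a linear rate under a spectral gap $\mu$: reshuffling contracts as $(1-\mu/12)^k$, against the classical $(1-\mu)^k$ for independent sampling.

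## 1 Introduction

Stochastic gradient methods are usually analyzed on independent samples and run on shuffled data. The difference matters most in continual learning, where each task is seen once and fitted to convergence. For linear tasks drawn independently, the optimal $O(1/k)$ last-iterate rate was obtained in 2026 (Dereziński and Dong, 2026b; Schliserman and Koren, 2026). Without replacement, the pool of remaining tasks changes at every step and is correlated with the iterate, so the second moment no longer evolves under a fixed operator. We prove the optimal rate in this setting.

We take our approach from Litman and Guo (2026), who study generalization under an evolving tangent kernel. They control held-out displacement by the dissipation accumulated along the realized trajectory, however far the kernel moves. They also use exchangeability to read population risk from held-out training points. Here the kernel is replaced at every step, and the two ideas can be chained. Deleting a block of tasks shifts the learning curve, by exchangeability. It also perturbs the iterate by an amount that the dissipation controls. The perturbation then dissipates under the same dynamics, so the argument can be applied to it again.

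Three rounds make the learning curve so smooth that its final value cannot exceed a constant times its average (Theorem 4.1). This gives the sharp rate for one pass (Theorem 5.1). Repeating the argument with whole epochs in place of tasks gives it for reshuffling (Theorem 5.2). Table 1 summarizes the rates.

| | **With replacement** | **Without replacement (this paper)** |
|---|---|---|
| **No gap**, average loss | $\Theta(1/k)$ | $\Theta(1/k)$ (Section 5) |
| **Gap $\mu$**, squared distance | $\le(1-\mu)^k$ | $\le(1-\mu/12)^k$ (Section 6) |

**Table 1: Expected last-iterate error after $k$ steps.** Tasks are jointly realizable and the initial distance to a solution is one.

## 2 Related Work

**Forgetting under random orderings.** Evron et al. (2022) identified continual linear regression with the block Kaczmarz method and proved an $O(d/k)$ bound for independent tasks. Evron et al. (2025) obtained $O(\min\{k^{-1/4},d/k\})$ with or without replacement, and Attia et al. (2025) improved the dimension-free term to $O(k^{-1/2})$. Tsipory et al. (2025) record the latter as the best rate for general-rank tasks without replacement. Levinstein et al. (2025) reach $O(1/k)$ with a different algorithm, which increases the regularization over time.

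**Last iterates under independent sampling.** Berthier et al. (2020) asked for last-iterate versions of their rates for noiseless SGD. Dereziński and Dong (2026a) improved on the exponent $1/2$ at the greedy step size, and their subsequent paper (2026b) presents the optimal $O(1/k)$ rate through the fixed map $Y\mapsto\mathbb E[BYB]$. Schliserman and Koren (2026) obtain $O(1/k)$ for quadratics and near-optimal rates for smooth convex losses, with forgetting bounds for i.i.d. tasks. Our theorem needs only exchangeability and compares the last iterate with earlier ones on each instance. Our constants are much larger than theirs.

**Shuffling and noncommutative products.** Standard analyses of reshuffling shrink the step size with the number of tasks (Mishchenko et al., 2020). Liu (2026) compares reshuffling with SGD at larger steps, but we know of no logarithm-free last-iterate bound at the greedy step in this line of work. Recht and Ré (2012) proposed a matrix arithmetic–geometric mean inequality to explain the benefit of shuffling, which is false in its exact form (Lai and Lim, 2020; De Sa, 2020). Linear rates for reshuffled coordinate descent are known with a loss quadratic in the top eigenvalue (Oswald and Zhou, 2017), for special matrices (Lee and Wright, 2019), and for the mean iterate (Sun et al., 2020).

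**Borrowed tools.** Lemma 3.2 is the classical energy inequality for least mean squares (Hassibi et al., 1996; Cesa-Bianchi et al., 1996), a close relative of the quantum union bound (Gao, 2015). Passing from held-out loss to forgetting by stability follows Evron et al. (2025). Stability under swaps of a random order follows Sherman et al. (2021). The mixed differences are in the style of Efron and Stein (1981), and the Steklov averages of Appendix D.2 are standard in approximation theory (DeVore and Lorentz, 1993). We prove everything that we use.

## 3 Task Dynamics: Propagator and Cumulative Dissipation

A *task* is a pair $(X,y)$ with $X\in\mathbb R^{p\times d}$, $y\in\mathbb R^p$ and $\|X\|_{\rm op}\le1$. Given tasks $(X_t,y_t)$ and a starting point $w_0$, define
$$
r_t\triangleq X_tw_{t-1}-y_t,\qquad w_t\triangleq w_{t-1}-X_t^\top r_t,\qquad \ell_t(w)\triangleq\|X_tw-y_t\|^2. \tag{1}
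$$

For raw data $(\tilde X,\tilde y)$ with $\|\tilde X\|_{\rm op}^2\le\beta$, this covers two standard algorithms.

- SGD on $\frac12\|\tilde Xw-\tilde y\|^2$ with step $\eta\le1/\beta$ is the case $(X,y)=\sqrt\eta\,(\tilde X,\tilde y)$. The step $\eta=1/\beta$ is called greedy.
- Training each task to convergence, or block Kaczmarz, is the case $(X,y)=(\tilde X^\dagger\tilde X,\tilde X^\dagger\tilde y)$. If the task has an exact solution, then $\|\tilde Xw-\tilde y\|^2\le\beta\,\ell(w)$.

**Definition 3.1 (Propagator, dissipation, and learning curve).** Let $A_t\triangleq X_t^\top X_t$, so that $0\preceq A_t\preceq I$. The propagator and the cumulative dissipation Gramian are
$$
\mathcal P(t,s)\triangleq(I-A_t)\cdots(I-A_{s+1}),\qquad
\mathcal W_k\triangleq\sum_{t=1}^k\mathcal P(t-1,0)^\top A_t\,\mathcal P(t-1,0).
$$
For random tasks, the *learning curve* and the *expected dissipation* are
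$$
a_t\triangleq\mathbb E\|r_t\|^2,\qquad W_k\triangleq a_1+\dots+a_k.
$$

The matrix $\mathcal W_k$ is a discrete, parameter-space version of the Gramian of Litman and Guo. If $w^\star$ solves every task and $h=w_0-w^\star$, then $W_k=\mathbb E\,h^\top\mathcal W_kh$.

**Lemma 3.2 (Pathwise bounds).** For every sequence of tasks and all $w_0,u\in\mathbb R^d$,
$$
\mathcal W_k\preceq I-\mathcal P(k,0)^\top\mathcal P(k,0), \tag{2}
$$
$$
\|w_k-w_0\|^2\le\sum_{t=1}^k\ell_t(w_0), \tag{3}
$$
$$
\sum_{t=1}^k\|r_t\|^2\le2\|w_0-u\|^2+4\sum_{t=1}^k\ell_t(u). \tag{4}
$$

The proof is in Appendix C. These bounds control the sum of the learning curve. They leave open whether much of that sum can fall on the last step, which the next section rules out.

## 4 Last Iterate Versus Average

Call a run *exchangeable* if permuting its $k$ tasks leaves the joint law of $w_0$ and the tasks unchanged. We assume that $w_0$ and the labels are square integrable. Independent sampling and sampling without replacement both give exchangeable runs.

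**Theorem 4.1 (Last-step dissipation).** Every exchangeable run satisfies
$$
a_k\le C_0\,\frac{W_k}{k},\qquad C_0=45000.
$$

*Sketch.* Mark three blocks of $m$ tasks at random positions. Skipping any $j$ of them turns $a_t$ into $a_{t-jm}$. The third difference of the learning curve at spacing $m$ is therefore a mixed difference over eight coupled runs. By (2) and (3), each differenced block multiplies the dissipation by $O(m/k)$. The third differences near the end of the run then have total size $O((m/k)^{3/2}W_k)$. Since $3/2>1$, their contributions to $a_k$ sum geometrically over dyadic $m$. The full proof is in Appendix D.

**Corollary 4.2 (Monotonicity up to a constant).** Every exchangeable run satisfies
$$
a_k\le4C_0\min_{s\le k}a_s.
$$

Realizability is not needed. Any bound on the smallest expected risk along the run transfers to the last iterate. This includes the best-iterate rates of Berthier et al. (2020), when the features are bounded and the step is at most greedy.

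The constant cannot be $1$. Take zero labels, $w_0=e_2$, and i.i.d. rows equal to $e_1^\top$ with probability $3/4$ and $(e_1+e_2)^\top/\sqrt2$ otherwise. Then $a_1=8/64$ and $a_2=9/64$.

## 5 Forgetting under Random Reshuffling

Fix a pool of $n$ tasks and a deterministic $w_0$. Let $L(w)$ be the average loss over the pool. *Random reshuffling* presents the pool in epochs, each in an independent uniformly random order, so its first epoch is sampling without replacement. For $k\le n$, the *forgetting* is
$$
F_k\triangleq\frac1k\sum_{s=1}^k\ell_s(w_k).
$$

**Theorem 5.1 (Single pass).** Let $C_1=4C_0$. For $1\le k\le n$,
$$
\max\{\mathbb EF_k,\ \mathbb EL(w_k)\}\le C_1\frac{W_k}{k}. \tag{5}
$$
In particular, if $L(w^\star)=0$, then
$$
\max\{\mathbb EF_k,\ \mathbb EL(w_k)\}\le\frac{C_1}{k}\Big(\|w_0-w^\star\|^2-\mathbb E\|w_k-w^\star\|^2\Big). \tag{6}
$$

For jointly realizable continual regression started at zero, the expected forgetting on the raw data is thus at most $C_1\beta\|w^\star\|^2/k$.

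At $k=n$, inequality (6) bounds the total loss on the pool after an epoch by the progress made during that epoch. This is the analogue of (2) for whole epochs, and it lets us run the three-block argument a second time.

**Theorem 5.2 (Any number of epochs).** There is a universal constant $C_2$ such that, for every pool and every $k\ge1$, random reshuffling satisfies
$$
\mathbb EL(w_k)\le C_2\inf_{u\in\mathbb R^d}\Big(L(u)+\frac{\|w_0-u\|^2}{k}\Big).
$$

The familiar two-task example of Evron et al. (2022) shows that the rate cannot be improved.

**Proposition 5.3 (Matching lower bound).** For every $n\ge2$ and $k\ge1$ there is a pool of $n$ Kaczmarz tasks in $\mathbb R^2$, with a common solution at distance one from $w_0$, such that $L(w_k)\ge1/(12k)$ in every order. If $2\le k\le n$, then also $\mathbb EF_k\ge1/(16k)$.

Proofs are in Appendix E.

## 6 Contraction under a Spectral Gap

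Suppose the pool has a common solution, and let $w^\star$ be the one nearest to $w_0$. Let $\bar A\ne0$ be the average of $X^\top X$ over the pool, and let $\mu\in(0,1]$ be its smallest nonzero eigenvalue. Independent sampling contracts the expected squared distance to $w^\star$ by a factor of at most $1-\mu$ per step (Strohmer and Vershynin, 2009). Reshuffling has the same guarantee with $\mu/12$ in place of $\mu$.

**Theorem 6.1 (Linear rate).** For every $k\ge0$, random reshuffling satisfies
$$
\mathbb E\|w_k-w^\star\|^2\le(1-\mu/12)^k\,\|w_0-w^\star\|^2.
$$

*Sketch.* The gap forces a large loss on the whole pool, but only unseen tasks can dissipate it. Swapping a seen task with an unseen one transfers the loss, at the cost of a leave-one-out difference. That difference obeys the same inequality with a leave-two-out cost, and so on. A generating function closes the hierarchy. The full proof is in Appendix F.

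**Coordinate descent.** Let $f(x)=\frac12x^\top Qx$, where $Q\succ0$ is $n\times n$ with unit diagonal. In the variable $w=Q^{1/2}x$, exact minimization in coordinate $i$ is the task $X=e_i^\top Q^{1/2}$, $y=0$. Here $\bar A=Q/n$ and $\|w\|^2=2f(x)$. Each randomly permuted sweep therefore multiplies $\mathbb Ef$ by at most $e^{-\lambda_{\min}(Q)/12}$. The factor of Oswald and Zhou (2017) is $1-\lambda_{\min}/(1+\lambda_{\max})^2$, where $\lambda_{\max}$ can be close to $n$.

## 7 Conclusion

For least squares at any constant step up to the greedy one, shuffling attains the worst-case last-iterate rates of independent sampling up to universal constants. Exchangeability and cumulative dissipation take the place of a fixed mean dynamics. The bounds hold in expectation, and we have not optimized their constants. They do not cover nonquadratic losses, or a single permutation reused across epochs.

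## A Summary of Assumptions

| Assumption | Where used | Role |
|---|---|---|
| Squared loss, $\lVert X\rVert_{\rm op}\le1$ | Throughout | Updates are affine and nonexpansive |
| Exchangeability, finite second moments | Sections 4–6 | Deleting tasks shifts the learning curve |
| Independent orders across epochs | Theorems 5.2, 6.1 | An epoch is independent of its starting point |
| Common solution | Equation (6), Theorem 6.1 | The error follows the propagator |

## B Notation

| Symbol | Meaning |
|---|---|
| $[k]$ | The set $\{1,\dots,k\}$ |
| $N_{<t}$ | Elements of an index set $N$ smaller than $t$ |
| $T^\circ$ | Linear part of an affine map $T$ |
| $T_N$ | The maps $T_t$, $t\in N$, applied in increasing order of $t$, with $T_\emptyset$ the identity |
| $\sigma$ | Backward shift, $(\sigma a)_t=a_{t-1}$ |
| $\nabla_m$ | Difference at spacing $m$, $\nabla_m=1-\sigma^m$ |

## C Task Dynamics: Proofs

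**Intuition.** A step can increase the squared distance to a reference point by at most the loss of that point. Different reference points give the three bounds.

*Proof of Lemma 3.2.* Put $\rho_t=X_tu-y_t$, so that $X_t(w_{t-1}-u)=r_t-\rho_t$. Since $\|X_t^\top r_t\|\le\|r_t\|$,
$$
\|w_t-u\|^2-\|w_{t-1}-u\|^2\le-2\langle r_t-\rho_t,r_t\rangle+\|r_t\|^2=\|\rho_t\|^2-\|r_t-\rho_t\|^2.
$$
Summing over $t$ gives
$$
\|w_k-u\|^2+\sum_{t=1}^k\|r_t-\rho_t\|^2\le\|w_0-u\|^2+\sum_{t=1}^k\ell_t(u).
$$
With zero labels and $u=0$, this is (2) evaluated at the arbitrary vector $w_0$. With $u=w_0$, it gives (3). Combining it with $\|r_t\|^2\le2\|r_t-\rho_t\|^2+2\|\rho_t\|^2$ gives (4). ∎

## D Last Iterate Versus Average: Proofs

**Intuition.** The argument needs two facts: a block moves a point by no more than its residuals allow, and a perturbation has bounded total dissipation. We state it in these terms so that it applies to both tasks and epochs.

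A *stage* is a pair $(T,R)$ of affine maps, an update $T:\mathbb R^d\to\mathbb R^d$ and a residual map $R$ from $\mathbb R^d$ to a fixed Euclidean space.

**Proposition D.1 (Abstract form).** Let $w_0$ and stages $(T_t,R_t)_{t\le k}$ be random, with joint law invariant under permutations of the stages. Assume that the linear parts are bounded, and that $w_0$ and the constant terms are square integrable. Suppose that, for some $\Lambda\ge1$ and every nonempty $N\subseteq[k]$, the following hold.

**(H1)** Almost surely, for all $w$,
$$
\|T_Nw-w\|^2\le\sum_{t\in N}\|R_tw\|^2,\qquad \|T_N^\circ w-w\|^2\le\sum_{t\in N}\|R_t^\circ w\|^2.
$$

**(H2)** For every square-integrable $h$ determined by $w_0$ and the stages before $\min N$,
$$
\sum_{t\in N,\ t>\min N}\mathbb E\|R_t^\circ T^\circ_{N_{<t}}h\|^2\le\Lambda\,\mathbb E\|h\|^2.
$$

Set $a_t=\mathbb E\|R_tT_{[t-1]}w_0\|^2$ and $W=\sum_{t\le k}a_t$. Then $a_k\le C_0\Lambda W/k$.

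Put $q=\lfloor k/10\rfloor$. If $q<\Lambda$, then $k<20\Lambda$ and the claim follows from $a_k\le W$. From now on assume $q\ge\Lambda\ge1$. By exchangeability, every deterministic $N\subseteq[k]$ satisfies
$$
\mathbb E\|R_tT_{N_{<t}}w_0\|^2=a_{|N_{<t}|+1}\qquad(t\in N). \tag{7}
$$
In particular, these quantities sum to at most $W$ over $t\in N$.

### D.1 Leaving Three Blocks Out

**Intuition.** A block at a random position meets a residual of average size. Its effect on the iterate therefore has mean square at most $m/q$ times the total dissipation. That effect is the starting point of a new run, to which the next block is applied.

**Lemma D.2 (Third differences).** For every integer $1\le m\le q/\Lambda$,
$$
\sum_{t=6q+2}^k\big|(\nabla_m^3a)_t\big|\le27\,\theta^{3/2}W,\qquad\theta\triangleq\frac{\Lambda m}{q}\le1.
$$

*Proof.* Let $g_1,g_2,g_3$ be uniform on $[q]$, independent of each other and of everything else. Split $[k]$ into consecutive intervals
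$$
G_1,\ B_1,\ G_2,\ B_2,\ G_3,\ B_3,\ G_4,\qquad |G_j|=g_j,\quad|B_j|=m\quad(j\le3).
$$
The last gap $G_4$ takes the remaining indices, and $\min G_4\le6q+1$. Below, $t$ ranges over $6q+2\le t\le k$ unless stated otherwise.

*Eight coupled runs.* For $J\subseteq[3]$, let $r_t^J$ be the residual at stage $t$ of the run from $w_0$ that uses all the gaps, and uses block $B_j$ only if $j\in J$. By (7),
$$
\mathbb E\|r_t^J\|^2=a_{t-(3-|J|)m}.
$$
Define the mixed differences
$$
v_t^J\triangleq\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}r_t^{J'},\qquad\text{so that}\qquad r_t^J=\sum_{J'\subseteq J}v_t^{J'}.
$$
Expanding the squares gives
$$
(\nabla_m^3a)_t=\sum_{J\subseteq[3]}(-1)^{3-|J|}\,\mathbb E\|r_t^J\|^2=\sum_{J'\cup J''=[3]}\mathbb E\langle v_t^{J'},v_t^{J''}\rangle. \tag{8}
$$
Indeed, the pair $(J',J'')$ has coefficient $\sum_{J\supseteq J'\cup J''}(-1)^{3-|J|}$, which vanishes unless $J'\cup J''=[3]$.

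We claim that
$$
\sum_t\mathbb E\|v_t^J\|^2\le\theta^{|J|}W. \tag{9}
$$
The last sum in (8) has $27$ pairs, each with $|J'|+|J''|\ge3$. The lemma thus follows from (9) by Cauchy–Schwarz. For $J=\emptyset$, (9) follows from (7).

*Factorization.* Let $J=\{j_1<\dots<j_e\}$ be nonempty, and set $j_0=0$ and $h_0=w_0$. For $i=1,\dots,e$, put $N_i=G_{j_{i-1}+1}\cup\dots\cup G_{j_i}$ and define
$$
u_1=T_{N_1}h_0,\qquad h_1=T_{B_{j_1}}u_1-u_1,
$$
$$
u_i=T^\circ_{N_i}h_{i-1},\qquad h_i=T^\circ_{B_{j_i}}u_i-u_i\qquad(i\ge2).
$$
Differencing in the block $B_{j_1}$ produces $h_1$. Every later affine map acts on this difference through its linear part, and each later differenced block contributes a factor $T^\circ_{B_j}-I$. With $N=G_{j_e+1}\cup\dots\cup G_4$, we therefore have
$$
v_t^J=R_t^\circ T^\circ_{N_{<t}}h_e.
$$
Since $t>\min N$, applying (H2) for each fixed $(g_1,g_2,g_3)$ gives
$$
\sum_t\mathbb E\|v_t^J\|^2\le\Lambda\,\mathbb E\|h_e\|^2. \tag{10}
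$$

*Gain from one block.* Fix $i$, and fix all gap lengths except $g\triangleq g_{j_i}$. Let $b=\min G_{j_i}-1$. Neither $b$ nor $h_{i-1}$ depends on $g$. In this step, read $T,R$ as the affine maps if $i=1$ and as their linear parts if $i\ge2$.

For fixed $g$, the block $B_{j_i}$ starts at $\tau=b+g+1$, and $u_i$ is determined by $w_0$ and the stages before $\tau$. By (H1) and exchangeability,
$$
\mathbb E\|h_i\|^2\le\sum_{s\in B_{j_i}}\mathbb E\|R_su_i\|^2=m\,\mathbb E\|R_\tau u_i\|^2.
$$
The set
$$
N'\triangleq(N_i\setminus G_{j_i})\cup\{b+1,\dots,b+q+1\}\subseteq[k]
$$
does not depend on $g$, and $u_i=T_{N'_{<\tau}}h_{i-1}$. As $g$ runs over $[q]$, the index $\tau$ runs over distinct elements of $N'$, all larger than $\min N'$. We can therefore bound the sum over $g$ by (7) when $i=1$, and by (H2) when $i\ge2$. Averaging over all the gap lengths gives
$$
\mathbb E\|h_1\|^2\le\frac mq\,W,\qquad \mathbb E\|h_i\|^2\le\frac{\Lambda m}q\,\mathbb E\|h_{i-1}\|^2\quad(i\ge2).
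$$
Together with (10), these prove (9). ∎

### D.2 From Third Differences to the Endpoint

**Intuition.** We pass from $a_k$ to a weighted average over a long window by doubling the window repeatedly. The weights are chosen so that each doubling costs only third differences.

*Proof of Proposition D.1.* Let $M$ be the largest power of two with $M\le q/\Lambda$. Since $q\ge k/20$, we have $M\ge k/(40\Lambda)$. For $m\le M$, define
$$
\phi_m\triangleq1-\frac1m\sum_{i=0}^{m-1}\nabla_i^3=\frac1m\sum_{i=0}^{m-1}\big(3\sigma^i-3\sigma^{2i}+\sigma^{3i}\big).
$$
This is a polynomial in $\sigma$ of degree less than $3m$, with all coefficients at most $4/m$ in absolute value. Also $\phi_1=1$.

Let $U=\{k-3M+1,\dots,k\}$. Since $M\le q$ and $k\ge10q$, we have $\min U\ge6q+2$. Lemma D.2, together with $\nabla_0=0$ and $\Lambda/q\le1/M$, gives
$$
\sum_{t\in U}\big|((1-\phi_m)a)_t\big|\le27\,(m/M)^{3/2}W\qquad(m\le M).
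$$
For $2m\le M$, use the identity
$$
\phi_m-\phi_{2m}=\phi_m(1-\phi_{2m})-\phi_{2m}(1-\phi_m).
$$
Evaluated at $k$, the outer factors involve only indices in $U$. Hence
$$
\big|((\phi_m-\phi_{2m})a)_k\big|\le\Big(\frac4m+\frac2m\Big)\,27\Big(\frac{2m}M\Big)^{3/2}W=\frac{324\,W}{M}\Big(\frac{2m}M\Big)^{1/2}.
$$
Finally, $|(\phi_Ma)_k|\le4W/M$. Telescoping over the powers of two below $M$ yields
$$
a_k\le\frac WM\Big(4+\frac{324}{1-2^{-1/2}}\Big)\le\frac{1111\,W}{M}\le\frac{45000\,\Lambda W}{k}.\qquad∎
$$

### D.3 Specialization to Tasks

**Intuition.** For single tasks both hypotheses hold path by path. Restarting the run at an intermediate time then gives monotonicity.

*Proof of Theorem 4.1.* Take $R_tw=X_tw-y_t$ and $T_tw=w-X_t^\top R_tw$. Their linear parts describe the same tasks with zero labels. Applied to the tasks indexed by $N$, inequality (3) gives (H1), and (2) gives (H2) with $\Lambda=1$. Proposition D.1 applies. ∎

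*Proof of Corollary 4.2.* The run started at $w_{s-1}$ on tasks $s,\dots,k$ is exchangeable, and $\mathbb E\ell_t(w_{s-1})=a_s$ for $s\le t\le k$. Theorem 4.1 and (4) with $u=w_{s-1}$ give
$$
a_k\le\frac{C_0}{k-s+1}\sum_{t=s}^ka_t\le\frac{4C_0}{k-s+1}\sum_{t=s}^k\mathbb E\ell_t(w_{s-1})=4C_0a_s.\qquad∎
$$

## E Forgetting under Random Reshuffling: Proofs

### E.1 A Single Pass

**Intuition.** Removing a seen task makes it a held-out task, and moves the final iterate by at most that task's residual.

*Proof of Theorem 5.1.* For $s\le k$, let $w_k^{-s}$ be the result of the run on tasks $[k]\setminus\{s\}$. Then
$$
w_k-w_k^{-s}=-\mathcal P(k,s)X_s^\top r_s,
$$
which has norm at most $\|r_s\|$. Hence $\ell_s(w_k)\le2\ell_s(w_k^{-s})+2\|r_s\|^2$. Exchangeability gives $\mathbb E\ell_s(w_k^{-s})=a_k$. Averaging over $s$ and using Theorem 4.1,
$$
\mathbb EF_k\le2a_k+2W_k/k\le4C_0W_k/k.
$$
For an unseen task $k<t\le n$, we have $\ell_t(w_k)\le2\ell_t(w_{k-1})+2\|r_k\|^2$, so
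$$
\mathbb E\ell_t(w_k)\le4a_k\le4C_0W_k/k.
$$
The loss $L(w_k)$ is a convex combination of $F_k$ and the unseen losses, which proves (5). Inequality (6) follows by evaluating (2) at $w_0-w^\star$. ∎

### E.2 Epochs as Stages

**Intuition.** The tasks of a multi-epoch run are not exchangeable, but its epochs are. The single-pass theorem supplies their dissipation bound.

*Proof of Theorem 5.2.* Fix $u$ and take $C_2=16C_0C_1^3$. For $k\le n$, the claim follows from (5) and (4). For $k>n$, put $K=\lfloor k/n\rfloor$, so that $Kn\ge k/2$.

Let $Rw$ stack the residuals of all $n$ pool tasks in a fixed order, so that $\|Rw\|^2=nL(w)$. We apply Proposition D.1 with starting point $w_n$ and $K$ stages $(T_t,R)$, where $T_t$ is the update map of epoch $t+1$. These stages are i.i.d. and independent of $w_n$. Their learning curve is
$$
\tilde a_t=n\,\mathbb EL(w_{tn}),\qquad 1\le t\le K.
$$

Each epoch contains every task once, so (3) gives (H1). To check (H2), let $N=\{t_1<t_2<\cdots\}$, $h_0=h$ and $h_i=T^\circ_{t_i}h_{i-1}$. The map $T_{t_i}$ is independent of $h_{i-1}$. Inequality (6) for a full epoch of the pool with zero labels gives
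$$
\mathbb E\|R^\circ h_i\|^2\le C_1\big(\mathbb E\|h_{i-1}\|^2-\mathbb E\|h_i\|^2\big)\qquad(i\ge1).
$$
Summing over $i$ proves (H2) with $\Lambda=C_1$.

Now apply (5) to each epoch, conditionally on its starting point, and then (4) to the whole run:
$$
\sum_{t=1}^K\tilde a_t\le C_1W_{Kn}\le C_1\big(2\|w_0-u\|^2+4KnL(u)\big).
$$
Proposition D.1 and $Kn\ge k/2$ yield
$$
\mathbb EL(w_{Kn})\le4C_0C_1^2\Big(L(u)+\frac{\|w_0-u\|^2}{k}\Big).
$$
If $k>Kn$, condition on $w_{Kn}$ and apply (5) to the final partial epoch. Bounding its dissipation by (4) with reference point $w_{Kn}$ gives $\mathbb EL(w_k)\le4C_1\,\mathbb EL(w_{Kn})$, which completes the proof. ∎

### E.3 The Lower Bound

**Intuition.** Projections between two nearly parallel lines make little progress, and the iterate never lies on both.

*Proof of Proposition 5.3.* Take two lines through the origin at angle $\vartheta$, where $\sin^2\vartheta=1/(2k)$. The pool has $\lceil n/2\rceil$ tasks that project onto the first line and $\lfloor n/2\rfloor$ that project onto the second. Start at a unit vector on the first line.

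Every iterate lies on one of the lines, and $\|w_k\|^2\ge(1-\frac1{2k})^k\ge\frac12$. So $w_k$ has loss at least $1/(4k)$ on each task of the other line. Those tasks make up at least a third of the pool, which gives the first bound.

For $s<k\le n$, tasks $s$ and $k$ have different lines with probability
$$
\frac{2\lceil n/2\rceil\lfloor n/2\rfloor}{n(n-1)}\ge\frac12.
$$
Hence $\mathbb EF_k\ge\frac{k-1}{k}\cdot\frac1{8k}\ge\frac1{16k}$ for $k\ge2$. ∎

## F Contraction under a Spectral Gap: Proof

**Intuition.** We track the error together with all its deletion differences, giving weight $\zeta^j$ to differences of order $j$. Raising the order by one amounts to differentiating in $\zeta$. Each step then contracts at the price of increasing $\zeta$ by $O(1/n)$, which is affordable for a whole epoch.

*Proof of Theorem 6.1.* The error $h=w_0-w^\star$ lies in the range of $\bar A$, and every $A_t$ preserves that subspace. It suffices to prove
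$$
\mathbb E\|\mathcal P(k,0)h\|^2\le(1-\mu/12)^k\|h\|^2
$$
for $k\le n$ and all $h$ in this subspace. Later epochs follow by conditioning on their starting points.

For $S\subseteq[t]$, let $h_{t,S}=E_t\cdots E_1h$, where $E_s=A_s$ if $s\in S$ and $E_s=I-A_s$ otherwise. Define the polynomials
$$
\Phi_t(\zeta)\triangleq\sum_{S\subseteq[t]}\zeta^{|S|}\,\mathbb E\|h_{t,S}\|^2,\qquad
\Psi_t(\zeta)\triangleq\sum_{S\subseteq[t-1]}\zeta^{|S|}\,\mathbb E\|X_th_{t-1,S}\|^2.
$$
Then $\Phi_0\equiv\|h\|^2$ and $\Phi_k(0)=\mathbb E\|\mathcal P(k,0)h\|^2$. Fix $1\le t\le n$ and $0\le\zeta\le3/4$, and abbreviate $h_S=h_{t-1,S}$.

*Dissipation.* Since $A_t^2\preceq A_t$, we have $(I-A_t)^2+\zeta A_t^2\preceq I-(1-\zeta)A_t$. Hence
$$
\Phi_t(\zeta)\le\Phi_{t-1}(\zeta)-\tfrac14\Psi_t(\zeta). \tag{11}
$$

*The gap.* Each $h_S$ lies in the range of $\bar A$, and $\sum_{s\le n}A_s=n\bar A$. Thus
$$
n\mu\,\Phi_{t-1}(\zeta)\le\sum_{s=1}^n\ \sum_{S\subseteq[t-1]}\zeta^{|S|}\,\mathbb E\|X_sh_S\|^2. \tag{12}
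$$
We split the right side into three groups, using
$$
\Phi_{t-1}'(\zeta)=\sum_{s<t}\ \sum_{S\not\ni s}\zeta^{|S|}\,\mathbb E\|h_{S\cup\{s\}}\|^2.
$$

1. The terms with $s\ge t$ sum to $(n-t+1)\Psi_t$, by exchangeability.

2. The terms with $s\in S$ sum to at most $\zeta\Phi'_{t-1}\le\Phi'_{t-1}$, since $\|X_s\|_{\rm op}\le1$.

3. For $s<t$ and $s\notin S$, let $\tilde h_S$ and $\tilde h_{S\cup\{s\}}$ be the corresponding vectors after swapping tasks $s$ and $t$. Both $h_S+h_{S\cup\{s\}}$ and $\tilde h_S+\tilde h_{S\cup\{s\}}$ equal the product with factor $s$ omitted. Therefore
$$
\|X_sh_S\|^2\le3\|X_s\tilde h_S\|^2+3\|\tilde h_{S\cup\{s\}}\|^2+3\|h_{S\cup\{s\}}\|^2.
$$
By exchangeability, the right side has expectation $3\,\mathbb E\|X_th_S\|^2+6\,\mathbb E\|h_{S\cup\{s\}}\|^2$. These terms sum to at most $3(t-1)\Psi_t+6\Phi'_{t-1}$.

Substituting into (12) gives
$$
n\mu\,\Phi_{t-1}\le3n\,\Psi_t+7\,\Phi'_{t-1}. \tag{13}
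$$

*Closing the hierarchy.* Combine (11) and (13), and use $1-\mu/12\ge11/12$:
$$
\Phi_t\le\Big(1-\frac\mu{12}\Big)\Phi_{t-1}+\frac7{12n}\Phi'_{t-1}\le\Big(1-\frac\mu{12}\Big)\Big(\Phi_{t-1}+\frac7{11n}\Phi'_{t-1}\Big).
$$
The polynomial $\Phi_{t-1}$ has nonnegative coefficients, so it is convex on $[0,\infty)$. It follows that
$$
\Phi_t(\zeta)\le\Big(1-\frac\mu{12}\Big)\,\Phi_{t-1}\Big(\zeta+\frac7{11n}\Big).
$$
Start from $t=k$ and $\zeta=0$, and apply this inequality $k$ times. The argument never exceeds $7/11<3/4$, so each application is valid. We obtain $\Phi_k(0)\le(1-\mu/12)^k\|h\|^2$. ∎
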